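\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace,fullpage}

\newcommand\SEARCH{\ensuremath{\operatorname{\textsc{Search}}}\xspace}
\newcommand\LABEL{\ensuremath{\operatorname{\textsc{Label}}}\xspace}
\newcommand\CCQ{\ensuremath{\operatorname{CCQ}}\xspace}
\newcommand\CERT{\ensuremath{\operatorname{\textsc{Certify}}}\xspace}
\DeclareMathOperator{\Dis}{Dis}
\DeclareMathOperator{\Far}{Far}
\DeclareMathOperator{\err}{err}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{Reliable Learning of VC Classes with Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what can be certified with the \SEARCH oracle of Beygelzimer, Hsu,
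Langford and Zhang, which returns a counterexample to a version space. For every
class of VC dimension $d$ on a finite space $\X$ and every distribution,
$O(d\log(1/\epsilon)+d\log\log|\X|)$ queries yield a classifier that abstains
with probability at most $\epsilon$ and is correct at every point where it
predicts. No disagreement coefficient is involved. The bound, including its
doubly logarithmic term, is optimal up to a factor of $\log d$. On infinite
spaces, $\log|\X|$ is replaced by the number of bits that the oracle remembers
between queries, at an additive cost of $O(d^2)$. The lower bound also separates
\SEARCH from class conditional queries, answering a question of the same authors.
\end{abstract}

\section{Introduction}

A classifier with a small error rate can still be wrong on any particular input.
\citet{RS88} asked for more. A \emph{reliable} classifier may abstain on an
$\epsilon$ fraction of the distribution, but must be right whenever it predicts.
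Labels are a poor tool for this. Consider intervals on $2^b$ equally likely
points, with a target that appears to be empty. Any point that has not been
labeled might be the only positive one, so a reliable learner needs
$\Omega(2^b)$ labels even for $\epsilon=1/2$.

\citet{BHLZ16} proposed an oracle, \SEARCH, that models a person hunting for
mistakes. It receives a set $V$ of hypotheses and returns an example on which
all of them are wrong, if there is one. An unsuccessful hunt is a proof:
wherever the members of $V$ agree, they are right. We call such a $V$ a
\emph{certificate}. It is useful when its members agree on most of the
distribution.

Beygelzimer et al.\ use \SEARCH to find the right level in a hierarchy of
classes. Once their version space contains the target, it has no
counterexamples, and the remaining work falls to labels. Their bounds are
therefore governed by a disagreement coefficient, which is small for unions of
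intervals but can be as large as $1/\epsilon$. They asked how the search should
be directed and how far the intervals example extends. They also asked whether
class conditional queries can be much stronger than \SEARCH, and whether \SEARCH
can be exploited efficiently for general classes.

We show that their oracle, unchanged, gives reliable learning for every VC class
and every distribution. Let $d$ be the VC dimension, and take the confidence to
be constant.
\begin{itemize}
\item If instances are described by $b$ bits, then $O(d\log(b/\epsilon))$
\SEARCH queries and no labels produce a certificate that abstains with
probability at most $\epsilon$. With polynomially many labels, $O(d)$ \SEARCH
queries suffice, and the algorithm is efficient given an empirical risk
minimizer (Theorem~\ref{thm:finite}).
\item On an infinite space, $O(d^2+d\log((M+2)/\epsilon))$ queries suffice if the
oracle carries at most $M$ bits from one query to the next
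(Theorem~\ref{thm:memory}).
\item $\Omega(d\log(b/\epsilon)/\log d)$ queries are necessary, even against an
oracle with $db$ bits of memory (Theorem~\ref{thm:lower}). So both $\log b$ and
$\log M$ are unavoidable. For $d=3$, the same construction is solved by two
class conditional queries.
\end{itemize}

The algorithm asks about hypotheses that it expects to be wrong. It fixes an
accurate classifier and submits it together with the surviving hypotheses that
are \emph{farthest} from it on fresh unlabeled samples. Such a set always has a
small expected region of disagreement. If it has no counterexample, we are done.
Otherwise the farthest hypotheses are eliminated, and the radius of the version
space on those samples falls. The difficulty is that the oracle can tailor its
answer to the samples it was shown, so that nothing is gained on the next ones.
The terms $\log b$ and $\log M$ are the cost of preventing this.

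\paragraph{Related work.}
Reliable learning from labels was studied by \citet{RS88}, \citet{Kiv95} and
\citet{EW10}. Its worst-case cost is governed by the star number \citep{Han16},
which is unbounded for intervals and for linear separators. \citet{HKL20} obtain
reliable linear separators from comparison queries under distributional
assumptions.

Counterexamples to a single classifier are the equivalence queries of
\citet{Ang88}. Their number is controlled by the Littlestone dimension
\citep{Lit88}, which is already $b$ for thresholds on $2^b$ points;
\citet{BLMMN26} study less adversarial teachers in that model. \citet{MT92}
allowed partial classifiers as queries. Their halving argument, which
\citet{KMT24} use for region queries, also works for \SEARCH
(Proposition~\ref{prop:labels}). Applied to the whole space it gives a
certificate in $O(db)$ queries. We reduce the dependence on $b$ exponentially.

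The closest positive results concern online prediction with abstention. When the
marginal distribution is known, \citet{GHMS23} make $O(d^2\log T)$ mistakes in
$T$ rounds with adversarially injected examples. \citet{BEGNY26} improve this to
$O(d\log(1/\epsilon))$ mistakes at abstention rate $\epsilon$. Those learners
choose freely where to predict. A \SEARCH query has no such freedom, since it
exposes the entire agreement region of a subset of the class.
Theorem~\ref{thm:lower} shows that no bound in $d$ and $\epsilon$ alone survives
this restriction.

Several of our tools have precedents. \citet{GKKM20} decide where to abstain
using hypotheses that fit the training data but disagree as much as possible on
a test set. Combining primal and dual VC bounds is an idea of \citet{MY16}, used
for equivalence queries by \citet{HLM21}. Lines in finite planes are the standard
example of a VC class with large bracketing numbers \citep{AHW87,vH13}.

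\paragraph{Organization.}
Section~\ref{sec:defs} gives the model, and Section~\ref{sec:oracles} compares
the oracles. Section~\ref{sec:realizable} contains the algorithm, both upper
bounds and the lower bound. Section~\ref{sec:agnostic} treats noisy labels and an
unknown level in a hierarchy of classes.

\section{Definitions and Setting}
\label{sec:defs}

Let $D$ be an unknown distribution on $\X\times\{-1,+1\}$ with marginal $D_\X$.
We take $\X$ to be countable, only to avoid questions of measurability. The
learner can draw unlabeled points from $D_\X$, and a \LABEL query reveals the
label of one of them. Until Section~\ref{sec:agnostic}, the learner knows a class
$H$ of VC dimension at most $d\ge1$, and labels are given by a target $h^*\in H$.
For $V\subseteq H$ and a set $T$ of labeled examples, $V(T)$ is the set of
members of $V$ consistent with $T$. The set of points on which two members of $V$
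differ is $\Dis(V)$.

For $V\subseteq H$, a \emph{counterexample} to $V$ is a pair $(x,h^*(x))$ such
that $h(x)\ne h^*(x)$ for every $h\in V$. As in \citet{BHLZ16}, $\SEARCH(V)$
returns some counterexample, or $\bot$ if none exists. A class conditional query
(\CCQ) specifies a finite set of points and a label, and returns a point of the
set with that label if there is one \citep{BH12}.

A \emph{selective classifier} assigns each point a label or abstains. It is
\emph{$\epsilon$-reliable} if it abstains with probability at most $\epsilon$
under $D_\X$ and agrees with $h^*$ at every point of $\X$ where it does not
abstain. An \emph{$\epsilon$-certificate} is a set $V\subseteq H$ with
\[
 \SEARCH(V)=\bot \qquad\text{and}\qquad D_\X(\Dis(V))\le\epsilon .
\]
Abstaining on $\Dis(V)$ and predicting the common label elsewhere is then
$\epsilon$-reliable.

A \emph{searcher} is a rule for choosing among the counterexamples. It may know
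$h^*$, $H$, $D$ and the learner's program, and it has unlimited computing power.
By default it may also use the whole history. We say that it has \emph{$M$ bits
of memory} if it keeps a state in $\{0,1\}^M$, and its answer and next state are
determined by the current state, the current query, the number of queries so far,
and a random string independent of the learner. It sees the full description of
the current query, however long. An oracle that is a fixed function of its input
has $M=0$.

The \emph{dual VC dimension} of $H$ is the VC dimension of the family of maps
$h\mapsto h(x)$, $x\in\X$. It is less than $2^{d+1}$ \citep{Ass83}.

\section{The Relative Power of the Three Oracles}
\label{sec:oracles}

A counterexample may lie far from the data and say almost nothing about it. The
mere existence of a counterexample is still one bit of information, and that bit
is enough to label a sample. Part (b) below is the argument of \citet{MT92} and
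\citet{KMT24}.

\begin{proposition}
\label{prop:labels}
Let $h^*\in H$.
\begin{enumerate}
\item[(a)] For any labeled set $T$, $\SEARCH(H(T))=\bot$ if and only if $h^*$ is
consistent with $T$.
\item[(b)] The values of $h^*$ on any $N\ge d$ points can be found with at most
$d\log_{3/2}(eN/d)$ \SEARCH queries.
\item[(c)] A \CCQ on $N$ points labeled by $h^*$ can be answered with
$1+\lceil\log_2N\rceil$ \SEARCH queries.
\end{enumerate}
\end{proposition}

\begin{proof}
If $h^*\in H(T)$, there is no counterexample. Otherwise some point of $T$, with
its label corrected, is one. This proves (a), and (c) follows by bisection.

For (b), let $C$ be the set of labelings of the points by $H$ that have not been
ruled out. Initially $|C|\le(eN/d)^d$ by Sauer's lemma. While $|C|\ge2$, put
$C_0=C$, and let $C_i$ consist of the members of $C_{i-1}$ that give the $i$-th
point its majority label in $C_{i-1}$. Then $|C_i|\ge|C_{i-1}|/2$ and $|C_N|=1$,
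so some $i$ has $|C|/3\le|C_i|\le2|C|/3$. By (a), one query tells whether the
true labeling is in $C_i$. Either answer removes a third of $C$.
\end{proof}

So in the realizable case \CCQ can save at most a factor logarithmic in the size
of its queries. This saving does occur. For reliable learning it makes the gap
unbounded even when $d$ and $\epsilon$ are constants.

\begin{proposition}
\label{prop:ccq}
For every power of two $q\ge2^{20}$, there are a class of VC dimension at most
$3$ and a marginal supported on $q^2$ points with the following properties. Two
\CCQ queries determine $h^*$ on the support. A learner with \SEARCH and \LABEL
needs $\Omega(\log q)$ queries to output a $\frac14$-reliable classifier with
probability $1/2$. It needs $\Omega(\log q)$ queries also to output an ordinary
classifier of error at most $1/(3q)$ with probability $1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}.

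\section{Realizable Case}
\label{sec:realizable}

\subsection{Querying the Farthest Hypotheses}

Fix a reference hypothesis $\hat h\in H$. For a nonempty $G\subseteq H$ and a
finite sequence $Z=(z_1,z_2,\dots)$ of points, define
\[
 \rho(G,Z):=\max_{h\in G}\,\bigl|\{i:h(z_i)\ne\hat h(z_i)\}\bigr| ,
\]
and let $\Far(G,Z)$ be the set of all $h\in G$ that attain the maximum. For a
fixed sample size $n$, the \emph{radius} of $G$ is
$\rho(G):=\E_{Z\sim D_\X^n}\,\rho(G,Z)$.

\CERT (Algorithm~\ref{alg:cert}) first labels a sample so large that the radius
of the version space $G$ is $O(d+\log(1/\delta))$, although $n$ is much larger.
Each later query consists of $\hat h$ and the farthest hypotheses for $\kappa$
independent samples. The hypothesis $\hat h$ is included in every query, even
after it has been contradicted.

For example, let $H$ consist of the sets of at most $d$ points in a very large
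uniform space, and let $\hat h$ be the empty set. The version space disagrees
almost everywhere. The farthest hypotheses, however, spend all their free points
inside $Z$, so they disagree almost nowhere. Each counterexample to them is a new
point of the target.

\begin{algorithm}[t]
\caption{\CERT}
\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE Class $H$ of VC dimension at most $d$; $\epsilon,\delta\in(0,1)$;
integers $\kappa,s\ge1$
\STATE $\bar d\gets d+\lceil\log_2(8/\delta)\rceil$,\quad
$m\gets\lceil300\kappa/\epsilon\rceil$,\quad $n\gets\bar dm$,\quad
$N\gets\bar dm^2$
\STATE $R\gets80\bar d$,\quad $w\gets\lceil(8/\epsilon)\ln(4Rs/\delta)\rceil$
\STATE Draw $N$ points and label them, by \LABEL or by
Proposition~\ref{prop:labels}(b), to obtain $T$ \label{step:label}
\STATE $G\gets H(T)$; fix any $\hat h\in G$
\FOR{round $1,\dots,R$}
 \FOR{$t=1,\dots,s$}
  \STATE Draw independent samples $Z_{t,1},\dots,Z_{t,\kappa}\sim D_\X^n$
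  \STATE $V_t\gets\{\hat h\}\cup\bigcup_{j=1}^{\kappa}\Far(G,Z_{t,j})$,\quad
  $e_t\gets\SEARCH(V_t)$
  \STATE Draw $w$ fresh points; $V_t$ \emph{passes} if at most $\epsilon w/2$ of
  them lie in $\Dis(V_t)$
 \ENDFOR
 \STATE \textbf{if} some $V_t$ passes and has $e_t=\bot$ \textbf{then return}
 $V_t$
 \STATE $G\gets G(\{e_t:e_t\ne\bot\})$; \textbf{if} $G=\emptyset$ \textbf{then
 return} failure
\ENDFOR
\RETURN failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:finite}
Let $|\X|\le2^b$ for an integer $b\ge2$, and let $h^*\in H$. Run \CERT with
$\kappa=b+2$ and $s=1$. For every distribution and every searcher, it returns an
$\epsilon$-certificate with probability at least $1-\delta$. Depending on how
Step~\ref{step:label} is carried out, it makes either
\begin{enumerate}
\item[(i)] $O(d+\log(1/\delta))$ queries to \SEARCH and
$O((d+\log(1/\delta))\,b^2/\epsilon^2)$ queries to \LABEL, or
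\item[(ii)] $O(d\log(b/\epsilon)+\log(1/\delta))$ queries to \SEARCH and none to
\LABEL.
\end{enumerate}
The number of unlabeled points is polynomial in $d$, $b$, $1/\epsilon$ and
$\log(1/\delta)$.
\end{theorem}

\paragraph{Linear separators example.}
Take linear separators in $p$ dimensions, with $u$ bits per coordinate. Under any
distribution, with no margin assumption, $O(p\log(pu/\epsilon))$ queries give a
classifier that is never wrong and abstains with probability at most $\epsilon$.
Halving over the whole space gives the bound $O(p^2u)$.

\paragraph{Computation.}
Each query has a short description and an efficient membership test, given an
empirical risk minimization (ERM) oracle for $H$. The proof of
Lemma~\ref{lem:far} shows that $x\in\Dis(V_t)$ if and only if appending $x$ to
some $Z_{t,j}$ increases $\rho(G,Z_{t,j})$. One ERM call computes $\rho(G,Z)$:
label $Z$ by $-\hat h$, and add $|Z|+1$ copies of each example that defines $G$.
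So version (i) runs in polynomial time with this oracle.

Version (ii) can be made efficient too, using $O(\bar d\log^3N)$ queries. Once
the first $i\ge d$ sample points are labeled, guess the labels of the next $i$
with a consistent hypothesis. Locate each wrong guess by bisection, using
Proposition~\ref{prop:labels}(a). There are $O(\log N)$ such stages. By
Fact~\ref{fact:ghost} in Appendix~\ref{app:facts}, with probability
$1-\delta/4$ each has $O(\bar d\log N)$ wrong guesses.

\subsection{Proof of Theorem~\ref{thm:finite}}

The first lemma holds for every class and distribution. Its part (a) takes the
place of a bound on the disagreement coefficient.

\begin{lemma}
\label{lem:far}
Let $\emptyset\ne G'\subseteq G\subseteq H$, and let $Z\sim D_\X^n$ and
$x\sim D_\X$ be independent. Then
\begin{enumerate}
\item[(a)] $\Pr[\,h(x)\ne\hat h(x)\text{ for some }h\in\Far(G,Z)\,]\le\rho(G)/n$;
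\item[(b)] $\rho(G)-\rho(G')\ge\Pr[\,\Far(G,Z)\cap G'=\emptyset\,]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appending $x$ to $Z$ raises $\rho(G,Z)$ by one if the event in (a) occurs, and
leaves it unchanged otherwise. So the event has probability $\rho^+-\rho(G)$,
where $\rho^+$ is the radius for samples of size $n+1$. Take a farthest
hypothesis on $n+1$ points and delete one point at random. In expectation, a
fraction $n/(n+1)$ of its disagreements with $\hat h$ remain. Hence
$\rho(G)\ge\frac n{n+1}\rho^+$, which gives (a).

For (b), the difference $\rho(G,Z)-\rho(G',Z)$ is a nonnegative integer, and it
is positive when $G'$ contains no member of $\Far(G,Z)$.
\end{proof}

\begin{lemma}
\label{lem:start}
If $h^*\in H$, then $\rho(H(T))\le9\bar d$ with probability at least
$1-\delta/4$.
\end{lemma}

\begin{proof}
Let $Y$ be the largest number of errors that a member of $H(T)$ makes on an
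independent sample $Z\sim D_\X^n$. Since $\hat h\in H(T)$, we have
$\rho(H(T),Z)\le2Y$. Fact~\ref{fact:ghost}, with dimension bound $\bar d$, gives
\[
 \Pr[Y\ge y]\le(2em^2)^{\bar d}\,m^{-y}\le m^{3\bar d-y}.
\]
Summing over $y>4\bar d$ yields $\E(Y-4\bar d)_+\le m^{-\bar d}\le\delta/8$. By
Markov's inequality, $\E[(Y-4\bar d)_+\mid T]\le1/2$ with probability at least
$1-\delta/4$. In that case $\rho(H(T))\le8\bar d+1$.
\end{proof}

If $h^*\in H$, then $G$ always contains $h^*$, and $\rho(G)$ never increases.
Suppose that $\rho(G)\le9\bar d$ at the start of a round. Because $\hat h\in V_t$,
a point is in $\Dis(V_t)$ exactly when some member of $V_t$ differs from $\hat h$
there. Lemma~\ref{lem:far}(a) and a union bound give
$\E\,D_\X(\Dis(V_t))\le9\bar d\kappa/n\le0.03\epsilon$. By Markov's inequality,
\begin{equation}
\label{eq:pass}
 \Pr[V_t\text{ does not pass}]\le1/16 .
\end{equation}
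Call a round \emph{productive} if it returns some $V_t$ or lowers $\rho(G)$ by at
least $1/2$.

\begin{lemma}
\label{lem:rounds}
Whether or not $h^*\in H$, the probability that \CERT returns a set that is not
an $\epsilon$-certificate is at most $\delta/4$. Suppose that $h^*\in H$ and that,
given any past with $\rho(G)\le9\bar d$, the next round is productive with
probability at least $1/2$. Then \CERT returns an $\epsilon$-certificate with
probability at least $1-3\delta/4$.
\end{lemma}

\begin{proof}
A returned set was answered by $\bot$. By a Chernoff bound, a set with
$D_\X(\Dis(V_t))>\epsilon$ passes with probability at most
$e^{-\epsilon w/8}\le\delta/(4Rs)$. This proves the first statement.

On the event of Lemma~\ref{lem:start}, the radius can fall by $1/2$ at most
$18\bar d$ times. So failure requires that at most $18\bar d$ of the $80\bar d$
rounds be productive. This has probability at most
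$\Pr[\operatorname{Bin}(80\bar d,1/2)\le18\bar d]\le e^{-12\bar d}\le\delta/4$.
\end{proof}

We can now prove Theorem~\ref{thm:finite}. Fix a round with $\rho(G)\le9\bar d$.
For each $x\in\X$, let
\[
 \pi(x):=\Pr_{Z}\bigl[\,h(x)\ne h^*(x)\text{ for every }h\in\Far(G,Z)\,\bigr].
\]
The point $x$ gives a counterexample to $V_1$ with probability at most
$\pi(x)^\kappa$. So, except with probability $2^b2^{-\kappa}=1/4$, every
counterexample to $V_1$ has $\pi(x)\ge1/2$. By Lemma~\ref{lem:far}(b), each such
counterexample lowers the radius by at least $1/2$. If in addition $V_1$ passes,
the round is productive whatever the searcher answers. By \eqref{eq:pass}, both
events hold with probability at least $11/16$, so Lemma~\ref{lem:rounds} applies.

The rounds make at most $80\bar d$ queries. Step~\ref{step:label} uses either $N$
labels or
\begin{equation}
\label{eq:labelcost}
 d\log_{3/2}(e\bar dm^2/d)=O(d\log m+\bar d)
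\end{equation}
queries to \SEARCH. Since $m=O(b/\epsilon)$, the bounds follow. \qed

\subsection{Infinite Instance Spaces}

The union bound over $\X$ cannot simply be replaced by a VC bound. The event that
$x$ refutes \emph{every} member of $\Far(G,Z)$ contains a quantifier over $H$,
and the family of these events can have large VC dimension even when $H$ does
not. A single counterexample may then be worthless. We show that $O(d)$
counterexamples to independent queries make progress together, unless the
searcher has enough memory to coordinate them.

\begin{theorem}
\label{thm:memory}
Let $h^*\in H$, and let $d^*\in[1,2^{d+1}]$ be an integer upper bound on the dual
VC dimension of $H$. Run \CERT with $\kappa=400(d^*+M)$ and $s=100d$. For every
distribution and every searcher with $M$ bits of memory, it returns an
$\epsilon$-certificate with probability at least $1-\delta$. It makes either
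\begin{enumerate}
\item[(i)] $O(d^2+d\log(1/\delta))$ queries to \SEARCH and
$O((d+\log(1/\delta))(d^*+M)^2/\epsilon^2)$ queries to \LABEL, or
\item[(ii)] $O\bigl(d^2+d\log\frac{M+2}{\epsilon\delta}\bigr)$ queries to \SEARCH
and none to \LABEL.
\end{enumerate}
\end{theorem}

\begin{proof}
The query counts follow from $Rs=O(d\bar d)$, from \eqref{eq:labelcost}, and from
$\log m=O(d+\log((M+2)/\epsilon))$. By Lemma~\ref{lem:rounds}, it remains to show
that a round with $\rho(G)\le9\bar d$ is productive with probability at least
$1/2$. Fix the past and the searcher's random string. Let
$\zeta_t:=(Z_{t,1},\dots,Z_{t,\kappa})$, and let $G'$ be the set of members of
$G$ consistent with all counterexamples from this round.

\emph{Step 1: conditioning on the searcher's states.}
Let $\sigma_t$ consist of the searcher's state after the $t$-th query of the
round, together with a bit saying whether $e_t=\bot$. Let $\sigma_0$ be its state
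at the start. Fix a possible value of $\sigma=(\sigma_1,\dots,\sigma_s)$, and let
$E_t$ be the set of values of $\zeta_t$ that lead from $\sigma_{t-1}$ to
$\sigma_t$. The sequence $\sigma$ occurs exactly when $\zeta_t\in E_t$ for all
$t$. Given $\sigma$, the $\zeta_t$ are therefore independent, and $\zeta_t$ has
its original law conditioned on $E_t$. Hence the answers $e_t$ are independent
given $\sigma$ as well.

Call $t$ \emph{rare} if the unconditional probability of $E_t$ is below
$2^{-M-5}$. There are $2^{M+1}$ values of $\sigma_t$, so $t$ is rare with
probability at most $1/16$. Let $\Gamma$ be the set of $t$ that are not rare and
have $e_t\ne\bot$. It is determined by $\sigma$. If the round returns nothing,
then for each $t\notin\Gamma$, either $t$ is rare or $V_t$ does not pass. By
\eqref{eq:pass}, the expected number of such $t$ is at most $s/8$. So
\begin{equation}
\label{eq:gamma}
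 \Pr[\text{the round returns nothing and }|\Gamma|<s/2]\le1/4 .
\end{equation}
From now on fix $\sigma$ with $g:=|\Gamma|\ge50d$. For $t\in\Gamma$, let $x_t$ be
the point in $e_t$. Let $P$ be the average, over $t\in\Gamma$, of the law of
$x_t$ given $\sigma$. Call $h$ \emph{accurate} if $P(h\ne h^*)<1/2$.

\emph{Step 2: the surviving hypotheses are accurate.}
Apply Fact~\ref{fact:net} with $\alpha=1/2$ to the independent points
$(x_t)_{t\in\Gamma}$ and the error sets of the hypotheses in $H$. Given $\sigma$,
every member of $G'$ is accurate, except with probability
\[
 2(2eg/d)^d\,2^{-g/4}\le1/4 .
\]

\emph{Step 3: at most half of the samples have an accurate farthest hypothesis.}
Let $\mu:=D_\X^n$. Let $A$ be the set of $Z\in\X^n$ such that $\Far(G,Z)$
contains an accurate hypothesis, and choose one such hypothesis $h_Z$ for each
$Z\in A$. This choice removes the quantifier over $H$. For $x\in\X$, define
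\[
 A_x:=\{Z\in A:h_Z(x)=h^*(x)\}.
\]
All these objects are fixed once $\sigma$ is fixed. Since each $h_Z$ is accurate,
\begin{equation}
\label{eq:avg}
 \E_{x\sim P}\,\mu(A_x)\ge\mu(A)/2 .
\end{equation}

Membership of $Z\in A$ in $A_x$ is determined by $h_Z(x)$ and $h^*(x)$. By
Sauer's lemma for the dual class, the sets $A_x$ cut out at most
$2(800e)^{d^*+M}$ subsets of any $2\kappa$ samples. Call a $\kappa$-tuple of
samples \emph{bad} if it misses some $A_x$ with $\mu(A_x)\ge1/8$. By
Fact~\ref{fact:net}, a tuple drawn from $\mu^\kappa$ is bad with probability at
most
\[
 4(800e)^{d^*+M}\,2^{-25(d^*+M)}\le2^{-M-8}.
\]
No $t\in\Gamma$ is rare, so $\zeta_t$ is bad with probability at most $1/8$ even
after conditioning on $E_t$.

Now $x_t$ is a counterexample to $V_t$, and $V_t$ contains $h_{Z_{t,j}}$ whenever
$Z_{t,j}\in A$. So $\zeta_t$ misses $A_{x_t}$, and $\mu(A_{x_t})<1/8$ unless
$\zeta_t$ is bad. It follows that $\E[\mu(A_{x_t})\mid\sigma]\le1/4$ for every
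$t\in\Gamma$. Averaging over $\Gamma$ and comparing with \eqref{eq:avg} gives
$\mu(A)\le1/2$.

\emph{Step 4: conclusion.}
On the event of Step 2, $\Far(G,Z)\cap G'=\emptyset$ for every $Z\notin A$. Then
$\rho(G')\le\rho(G)-1/2$ by Lemma~\ref{lem:far}(b). Together with
\eqref{eq:gamma}, this shows that the round is productive with probability at
least $1-\frac14-\frac14$.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

The dependence on $b$ and $M$ is a property of the oracle. It persists if the
learner knows $D_\X$, may ask for the label of any point, and may output any
selective classifier.

\begin{theorem}
\label{thm:lower}
There are constants $c,b_0>0$ with the following property. Let $d\ge3$,
$\epsilon\le1/4$ and $b\ge\max\{b_0,\,2\log_2(d/\epsilon)\}$. There are a class
of VC dimension at most $d$ on at most $2^b$ points, a marginal $D_\X$, and a
searcher with at most $db$ bits of memory, such that any learner that outputs an
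$\epsilon$-reliable classifier with probability at least $1/2$ for every target
makes at least
\[
 c\,\frac{d\log(b/\epsilon)}{\log d}
\]
queries to \SEARCH and \LABEL in the worst case.
\end{theorem}

Thus, for each fixed $d\ge3$ and in this range of parameters, the optimal number
of queries is $\Theta(\log(1/\epsilon)+\log\log|\X|)$.

The proof is in Appendix~\ref{app:lower}. The distribution is uniform on a finite
plane and the target is a line, which a reliable learner must nearly identify. We
add points of probability zero that serve as evasive counterexamples. Each says
only that the line avoids some set of candidates. Adding all such points directly
would make the VC dimension large. So each of them also carries the line
encrypted with a one-time pad, in such a way that two points sharing a pad reveal
the line. This keeps the VC dimension at $3$. A searcher that remembers its last
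answer never has to reuse a pad.

\section{Non-Realizable Case}
\label{sec:agnostic}

In the general setting of \citet{BHLZ16}, there are classes
$H_0\subseteq H_1\subseteq\cdots$ of VC dimensions $d_k$. The best hypothesis
$h^*$ lies in $H_{k^*}$ and has error $\nu$ under $D$, where $k^*$ and $\nu$ are
unknown. Labels are noisy, while \SEARCH accepts subsets of any $H_k$ and still
answers according to $h^*$. Our results carry over because a certificate is valid
no matter which class it came from.

\begin{theorem}
\label{thm:agnostic}
Let $d:=d_{k^*}+\log_2(k^*+2)$. There is an algorithm that knows neither $k^*$
nor $\nu$, never calls \LABEL, and with probability at least $1-\delta$ returns
an $\epsilon$-certificate $V$ for $h^*$ after
\[
 O\Bigl(d\log\frac b{\epsilon\delta}\Bigr)
 \qquad\text{or}\qquad
 O\Bigl(d^2+d\log\frac{M+2}{\epsilon\delta}\Bigr)
\]
queries to \SEARCH. The first bound applies if $|\X|\le2^b$ with $b\ge2$, and the
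second if the searcher is known to have $M$ bits of memory. Every $h\in V$ then
has $\err(h)\le\nu+\epsilon$.
\end{theorem}

\begin{proof}
In stage $j=0,1,\dots$, take the largest $k\le2^{2^j}$ with $d_k\le2^j$, and skip
the stage if there is none. Run version (ii) of \CERT on $H_k$ with dimension
bound $2^j$ and confidence parameter $\delta_j:=\delta/2^{j+1}$. Stop as soon as
a set is returned.

If $h^*\notin H_k$, the procedure of Proposition~\ref{prop:labels}(b) may produce
wrong labels, but it still removes a third of $C$ with each query. So the stage
respects its query bound. By Lemma~\ref{lem:rounds}, it returns an invalid set
with probability at most $\delta_j$.

In the first stage with $2^j\ge d$ we have $k\ge k^*$. The proofs of version (ii)
use only the marginal $D_\X$ and the fact that $h^*\in H_k$. So this stage
succeeds with probability at least $1-\delta_j$. Summing the failure
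probabilities and the query bounds up to this stage proves the first claim.
Finally, every $h\in V$ equals $h^*$ outside $\Dis(V)$.
\end{proof}

For comparison, Theorem~3 of \citet{BHLZ16} uses about $k^*+\log(d/\epsilon)$
searches, which can be fewer. It also uses a number of labels proportional to
$d(1+\nu^2/\epsilon^2)$ times a disagreement coefficient, and it guarantees small
excess error rather than reliability.

\section{Discussion}

Counterexamples to version spaces make every VC class reliably learnable with
logarithmically many queries, provided that either the instances or the
searcher's memory have bounded length. That length enters only through its
logarithm, and it cannot be removed.

Two quantitative gaps remain. Theorems~\ref{thm:finite} and~\ref{thm:lower}
differ by a factor of $\log d$. We also do not know whether the $d^2$ term of
Theorem~\ref{thm:memory} is needed, or whether its sample size must grow with the
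dual VC dimension, which can be exponential in $d$. It would be interesting to
characterize the infinite classes that can be certified against searchers with
unbounded memory. Finally, like \citet{BHLZ16}, we assume that \SEARCH never
overlooks a counterexample. What can be certified when it sometimes does?

\appendix

\section{Standard Facts Used in the Proofs}
\label{app:facts}

Both facts are forms of the double sampling argument \citep{VC71,HW87}. We recall
the proofs because we need unequal sample sizes in the first and unequal
distributions in the second.

\begin{fact}
\label{fact:ghost}
Let $H$ have VC dimension at most $d$. Let $T$ and $Z$ be independent iid samples
of sizes $N$ and $n$, labeled by $h^*$, with $N+n\ge d$. The probability that
some $h\in H(T)$ makes at least $y$ errors on $Z$ is at most
\[
 \Bigl(\frac{e(N+n)}d\Bigr)^{d}\Bigl(\frac n{N+n}\Bigr)^{y}.
\]
\end{fact}

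\begin{proof}
Fix the $N+n$ points and choose at random which $n$ of them form $Z$. The first
factor bounds the number of error patterns. The second bounds the probability
that a given pattern with at least $y$ errors has all of them in $Z$.
\end{proof}

\begin{fact}
\label{fact:net}
Let $\xi_1,\dots,\xi_g$ be independent, and let $P$ be the average of their laws.
Let $\mathcal F$ be a family of sets that cuts out at most $\Pi$ subsets of any
$2g$ points, and let $\alpha g\ge8$. The probability that some $F\in\mathcal F$
with $P(F)\ge\alpha$ contains no $\xi_i$ is at most $2\Pi\,2^{-\alpha g/2}$.
\end{fact}

\begin{proof}
Draw an independent copy $\xi_i'$ of each $\xi_i$. If $P(F)\ge\alpha$, the number
of copies in $F$ has mean at least $\alpha g$ and variance at most its mean. By
Chebyshev's inequality it is at least $\alpha g/2$ with probability at least
$1/2$. So the probability in question is at most twice the probability that some
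$F$ contains no original and at least $\alpha g/2$ copies. Swapping each pair
$(\xi_i,\xi_i')$ independently with probability $1/2$ preserves the joint law.
Under these swaps, each of the $\Pi$ subsets has that property with probability
at most $2^{-\alpha g/2}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:ccq}}
\label{app:lower}

\subsection{Description of the Class}

Let $q=2^\lambda$ with $\lambda\ge20$. A \emph{line} is the graph of an affine
function $\mathbb F_q\to\mathbb F_q$. There are $q^2$ lines in the plane
$\mathbb F_q^2$.

\begin{lemma}
\label{lem:line}
Fix a selective classifier on the plane that abstains on at most half of it. If
the positive points form a uniformly random line, the classifier makes no error
with probability at most $4/q$.
\end{lemma}

\begin{proof}
If the classifier is right for some line, it labels at least
$q^2/2-q\ge q^2/4$ points negative. The number of these points on a random line
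has mean at least $q/4$. The values of a random affine function are pairwise
independent, so the variance is at most the mean. By Chebyshev's inequality, the
number is zero with probability at most $4/q$.
\end{proof}

Let $\mathbb K$ be the field with $2^{q^2}$ elements. Identify the sets of lines
bijectively with the elements of $\mathbb K$, sending $\emptyset$ to $0$. In
field arithmetic, a line $\ell$ stands for $\{\ell\}$. A \emph{node} of depth
$t\in\{1,\dots,q-1\}$ is a sequence $(I_1,u_1,\dots,I_t,u_t)\in\mathbb K^{2t}$.
Let $\X_0$ consist of the plane and all nodes, so that $|\X_0|\le2^{3q^3}$.

A hypothesis on $\X_0$ is given by a line $\ell$, a pad $a\in\mathbb K^{q-1}$ and
a cutoff $\tau\in\{0,\dots,q-1\}$. It is positive on the points of $\ell$ and on
the nodes $(I_1,u_1,\dots,I_t,u_t)$ such that
\begin{equation}
\label{eq:node}
 t\le\tau,\qquad\text{and}\qquad
 \ell\notin I_i\ \text{ and }\ u_i=a_i+I_i\cdot\ell\quad\text{for all }i\le t .
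\end{equation}
It is negative everywhere else.

\begin{lemma}
This class has VC dimension at most $3$.
\end{lemma}

\begin{proof}
Two positive points of the plane determine $\ell$, so a shattered set contains at
most two points of the plane. It suffices to show that a shattered set with at
least two nodes has size two.

Let $x$ be its deepest node and $x'$ another of its nodes. Every prefix of a
positive node is positive, so $x'$ is not a prefix of $x$. Let $i$ be the first
position where they differ. Some hypothesis is positive on both, so
\eqref{eq:node} forces $I_i\ne I_i'$. Every hypothesis positive on both therefore
has $\ell=(u_i-u_i')/(I_i-I_i')$. The node $x$ then determines its pad up to the
depth of $x$, and its cutoff is at least that depth. So all these hypotheses
agree on the plane and on every node no deeper than $x$. The shattered set can
have no third element.
\end{proof}

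Let $\X$ consist of $r$ disjoint copies of $\X_0$. Let $H$ be the class of
functions that restrict to such a hypothesis on each copy. Its VC dimension is at
most $3r$. Let $D_\X$ be uniform on the union of the $r$ planes. The target has
parameters $(\ell_j,a_j,\tau_j)$ in copy $j$, all drawn independently and
uniformly.

\subsection{Description of the Searcher}

Write depths and cutoffs as $\lambda$-bit numbers. Let $[\tau]_\beta$ be obtained
from $\tau$ by keeping its leading $\beta$ bits and setting the others to zero.
For each copy $j$ the searcher stores a number $\beta_j$, a node $x_j$ of depth
$[\tau_j]_{\beta_j}$ that is positive for the target, and a flag saying whether
the copy is \emph{lost}. Initially no copy is lost, $\beta_j=0$, and $x_j$ is the
empty sequence, which counts as positive for every hypothesis. The node $x_j$ is
no longer used once copy $j$ is lost.

Given a query $V$, the searcher returns $\bot$ if there is no counterexample.
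Otherwise it takes the first copy $j$ that contains one. Suppose that this copy
is not lost. For each $t$ from the depth of $x_j$ up to $q-1$, let $x_j[t]$ be
the extension of $x_j$ to depth $t$ by the pairs $(\emptyset,a_{j,i})$, and let
\[
 I(t):=\{\text{the line of $h$ in copy $j$}\ :\ h\in V
 \text{ is positive on }x_j[t]\}.
\]
These sets decrease as $t$ grows. Let $t_0$ be the least $t$ in this range with
$\ell_j\notin I(t)$, or $\infty$ if there is none. There are three cases.

\begin{enumerate}
\item[(A)] \emph{The copy is not lost and $t_0<\tau_j$.} Let $\beta$ be the first
bit position where $t_0$ and $\tau_j$ differ, and put $t:=[\tau_j]_\beta$. Since
$[\tau_j]_{\beta_j}\le t_0<\tau_j$, we have $\beta>\beta_j$ and
$t_0<t\le\tau_j$. The searcher returns the node
\[
 \bigl(x_j[t-1],\ I(t-1),\ a_{j,t}+I(t-1)\cdot\ell_j\bigr),
\]
stores it as $x_j$, and sets $\beta_j\gets\beta$. The target is positive on this
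node because $\ell_j\notin I(t-1)$. Every $h\in V$ is negative on it, because
either $h$ is negative on $x_j[t-1]$ or its line is in $I(t-1)$.

\item[(B)] \emph{The copy is not lost and $t_0>\tau_j$.} Some $h\in V$ has line
$\ell_j$ and is positive on $x_j[\tau_j]$. By \eqref{eq:node}, within copy $j$
this $h$ agrees with the target on the plane and on all nodes of depth at most
$\tau_j$. So every counterexample in the copy is a deeper node, on which the
target is negative and all of $V$ is positive. The searcher returns a deepest
node of the copy on which all of $V$ is positive, breaking ties by a fixed order.
This is a counterexample, and it is determined by $V$ and $j$.

\item[(C)] \emph{The copy is already lost, or $t_0=\tau_j$.} The searcher returns
the first counterexample in the copy under a fixed order, marks the copy as lost,
and sets $\beta_j\gets\lambda$.
\end{enumerate}
All answers are valid. The searcher uses at most $4q^3r$ bits of memory.

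\subsection{Analysis}

\begin{lemma}
\label{lem:lower}
Against this searcher and this random target, a learner that makes at most $Q$
queries outputs a $\frac14$-reliable classifier with probability at most
$(24r)^Q(4/q)^{r/8}$.
\end{lemma}

\begin{proof}
Fix the learner's coins and unlabeled draws, which are independent of the target.
We may assume that it makes exactly $Q$ queries. The \emph{record} of a run lists
a symbol and a nonnegative integer for each query. The symbol is $\bot$, or the
answer to a \LABEL query, or a copy $j$ together with one of the three cases. The
integer is the increase in $\sum_j\beta_j$. The \emph{weight} $B$ of a record is
the sum of its integers. There are $3r+3\le6r$ symbols, and
$\sum_{i\ge0}2^{-i/2}<4$. Hence
\begin{equation}
\label{eq:records}
 \sum_{\text{records}}2^{-B/2}\le(24r)^Q .
\end{equation}
Fix a record that can occur. Let $p$ be the probability that it occurs and the
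learner succeeds. We bound $p$ in two ways, each time by replaying the run from
the record and part of the target. A replay that contradicts the record is
abandoned, since the record is then not the true one.

\emph{First bound: $p\le2^{-B}$.}
Fix all lines and pads. The run can be replayed without the cutoffs. At each
query, $V$ is known from the earlier answers, and $t_0$ can be computed. In case
(A) the record gives $\beta$. The leading $\beta$ bits of $\tau_j$ are then the
leading $\beta-1$ bits of $t_0$ followed by a one, and this determines the
answer. In case (B) the answer depends only on $V$ and $j$. The first occurrence
of case (C) in a copy gives $\tau_j=t_0$, after which the target on that copy is
known. The replay thus computes the leading $\beta_j$ bits of every $\tau_j$,
which is $B$ bits in total. The cutoffs are uniform and independent of the lines
and pads, so they match these bits with probability $2^{-B}$.

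\emph{Second bound: $p\le(4/q)^{r/4}$.}
If the record has more than $r/4$ lost copies, then $B\ge\lambda r/4$, and the
first bound suffices. Otherwise fix all cutoffs, and fix the lines and pads of
the copies that the record marks as lost.

In the other copies only cases (A) and (B) occur. To replay case (A), we compute
$t$ from the record and the cutoff. We then request the values
$u_i=a_{j,i}+I_i\cdot\ell_j$ for the new depths $i\le t$, in increasing order.
Here $I_i=\emptyset$ for $i<t$, and $I_t=I(t-1)$ is computed from $V$ and the
earlier values. Each pad entry $a_{j,i}$ is used at most once in the whole
replay, and $I_i$ is chosen before it is used. So the requested values are
uniform and independent of the lines. The classifier produced by the replay is
therefore independent of the lines in the copies that are not lost.

If this classifier abstains with probability at most $1/4$, then it abstains on
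at most half of the plane in at least $r/2$ copies. At least $r/4$ of these are
not lost. Their lines are independent, so Lemma~\ref{lem:line} gives the second
bound.

The geometric mean of the two bounds is $2^{-B/2}(4/q)^{r/8}$. Summing over
records with \eqref{eq:records} completes the proof.
\end{proof}

Since $\lambda\ge20$, a learner that succeeds with probability $1/2$ for every
target must have
\begin{equation}
\label{eq:Q}
 Q\ \ge\ \frac{r(\lambda-2)/8-1}{\log_2(24r)}\ \ge\
 \frac{r\lambda}{16\log_2(24r)} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ccq}]
Take $r=1$. Two \CCQ queries on the plane, the second omitting the first answer,
give two points of the line and so determine it. The bound for reliable learning
is \eqref{eq:Q}. Distinct lines differ on a set of probability at least $1/q$, so
a classifier of error at most $1/(3q)$ identifies the line. Labeling the plane by
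that line and abstaining on all nodes is then $0$-reliable, and \eqref{eq:Q}
applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $b\ge1/\epsilon$. Take $r=\lfloor d/3\rfloor$, and let $q$ be
the largest power of two with $3q^3\le b/2$. For large $b_0$ we have
$\lambda\ge20$ and $\lambda=\Omega(\log b)$. The space has at most
$r2^{b/2}\le2^b$ points, and the searcher uses at most $4q^3r\le db$ bits. Since
$\log(b/\epsilon)\le2\log b$, the claim follows from \eqref{eq:Q}.

Suppose now that $b<1/\epsilon$. Take $d$ disjoint copies of
$\{1,\dots,\lceil1/\epsilon\rceil\}$, with the uniform distribution and an
independent uniform threshold in each copy. This class has VC dimension $d$ and
at most $2^b$ points. If a copy contains a counterexample to $V$, then one of two
points in it is a counterexample: the largest on which all of $V$ is negative, or
the smallest on which all of $V$ is positive. So a searcher without memory can
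restrict itself to $2d+1$ possible answers per query. A learner with fixed coins
then has at most $(2d+1)^Q$ possible outputs.

An output that abstains with probability at most $\epsilon$ abstains on at most a
$2\epsilon$ fraction of each of at least $d/2$ copies. In such a copy it is right
for at most a $3\epsilon$ fraction of the thresholds. The learner therefore
succeeds with probability at most $(2d+1)^Q(3\epsilon)^{d/2}$. As
$\epsilon<1/b_0$, success with probability $1/2$ requires
$Q=\Omega(d\log(1/\epsilon)/\log d)$. Since
$\log(b/\epsilon)\le2\log(1/\epsilon)$, the claim follows.
\end{proof}

\end{document}
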